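# The Price of Splitting a Privacy Budget between Multiple Synthetic Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a differentially private generator $m$ times requires dividing the privacy budget between the runs. It has been unclear how much of the resulting loss an ensemble can recover. We determine the worst case under zero-concentrated differential privacy, for arbitrary generators and arbitrary ways of combining them. Fix the budget, and suppose that one run solves a learning task from $n$ records. If the runs share a public random seed, then $n^{2+o(1)}$ records suffice for every $m$. With independent seeds, $n^{2+o(1)}\log d$ records suffice for nondegenerate tasks of description length $d\le e^{O(n)}$. Both bounds are optimal up to the $n^{o(1)}$ factors. The hard task is a single select-and-measure step, on which even the best ensemble of up to $n^2$ runs is essentially no better than one run with the same per-run budget. The usual method of averaging predictions can need exponentially many records.

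## 1 INTRODUCTION

A generative ensemble trains a generator $m$ times, fits a predictor to each synthetic dataset, and averages the predictions (van Breugel et al., 2023). Räisä and Honkela (2025) explained its benefit with a bias-variance decomposition, in which the variance from the generator and the predictor is divided by $m$.

Differential privacy (DP) complicates this explanation. When $m$ runs divide one budget, each run becomes noisier as $m$ grows, so the terms of the decomposition depend on $m$. Räisä and Honkela leave open whether such ensembles are beneficial. They observe that splitting often helps the generator AIM (McKenna et al., 2022), and Sun et al. (2023) report gains for GAN-based generators.

Splitting is sometimes free. If a statistic $F(D)$ needs Gaussian noise of variance $v$ under the full budget, then each of $m$ runs needs variance $mv$, and

$$\frac1m\sum_{i=1}^m\big(F(D)+\mathcal N(0,mvI)\big)\sim F(D)+\mathcal N(0,vI).\tag{1}$$

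Generators such as AIM, however, first select what to measure and then measure it. Different runs may select different things, and then their noise does not average out.

We ask whether a better design can avoid this problem. We allow any private algorithm in each run and any method of pooling the outputs, and compare with the best use of the undivided budget. Below, $n$ is the sample size of one full-budget run, and the total budget is fixed.

**Contributions.**

1. We show that averaging predictions can need $2^{\Omega(n)}$ records, for every generator and downstream predictor (Theorem 2.1).
2. We show that every private learner can be divided into arbitrarily many runs at a cost independent of $m$ (Theorem 2.2). The sample size is $n^{2+o(1)}$ with a shared seed, and $n^{2+o(1)}\log d$ with independent seeds for nondegenerate tasks of size $d$.
3. We prove that a select-and-measure task needs $n\min(\sqrt m,n)$ records up to a logarithmic factor, even with a shared seed (Theorem 2.4).
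4. We prove that independent seeds also force the factor $\log d$ (Theorem 2.5). This determines both worst-case exponents (Corollary 2.6).

### 1.1 Related Work

Steinke (2025) and Leeman and Manurangsi (2025) solve private selection with adaptive Gaussian queries. Asi et al. (2026) give lower bounds for selection from noisy sums over users. Our runs cannot adapt to each other, but each may be an arbitrary private algorithm. Dong et al. (2022) and Pandey et al. (2025) describe the limiting privacy guarantee of many weak runs, whereas we study what such runs can learn.

Bun et al. (2023) use correlated sampling to make private learners replicable at near-quadratic cost. Voting over such learners would multiply this cost by the number of voters. We avoid the multiplication by using stability under deletions, an idea found in Ghazi et al. (2023). The closest precedent for our Lemma A.2 is Yu et al. (2027), who bound the probability lost to output-dependent deletions. Lemma A.3 uses distance to instability (Dwork and Lei, 2009). To remove the seed, we combine the arguments of Newman (1991) and von Neumann (1951). Cohen et al. (2026) also extract randomness from a sample. Our extracted seed must in addition survive changes to many records.

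Our lower bounds draw on the change-of-expectation method of Derumigny and Schmidt-Hieber (2023), fingerprinting (Steinke and Ullman, 2017), reverse hypercontractivity (Mossel et al., 2013; Liu et al., 2020), and topological arguments from replicability (Chase et al., 2023; Dixon et al., 2023). We know of no earlier matching bounds for splitting a budget between arbitrary runs.

## 2 SAMPLE COMPLEXITY UNDER A SPLIT BUDGET

Section 2.1 gives the definitions, and Section 2.2 treats prediction averaging. Section 2.3 presents the general upper bounds, and Section 2.4 shows that they are optimal. Omitted proofs are in Appendix A.

### 2.1 Problem Setting

Records belong to a finite set $\mathcal X$, and distance between datasets is Hamming distance. An algorithm $M$ is $\rho$-*zero-concentrated DP* ($\rho$-zCDP) if the Rényi divergences satisfy $\mathrm D_\alpha(M(D)\|M(D'))\le\alpha\rho$ for all $\alpha>1$ and all datasets at distance one. This is the budget that Räisä and Honkela divide in their AIM experiment.

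We use four facts from Bun and Steinke (2016). Budgets add under composition. Pure $\epsilon$-DP implies $\epsilon^2/2$-zCDP. Adding $\mathcal N(0,vI)$ to a statistic of Euclidean sensitivity $\Delta$ gives $\Delta^2/(2v)$-zCDP. Finally, $\rho$-zCDP implies

$$\mathrm D_\alpha(M(D)\|M(D'))\le\alpha\rho\,\mathrm{dist}(D,D')^2.\tag{2}$$

A *task* consists of a family of distributions $P$ on $\mathcal X$, a finite output set, and a set $G_P$ of good outputs for each $P$. An algorithm solves it from $N$ records with success probability $p$ if, for every $P$ in the family, its output on $D\sim P^N$ lies in $G_P$ with probability at least $p$.

A task has *size* $d\ge2$ if it has at most $2^d$ possible records and at most $2^d$ distinct good sets. It is *nondegenerate* if no $P$ gives a single record probability above $1/2$.

An *$m$-split scheme* runs $m$ algorithms on the same dataset, each $(\rho/m)$-zCDP. An aggregator, which may be random, then computes an answer from their outputs. We distinguish two cases.

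- With *independent seeds*, the runs are independent given the dataset.
- With a *shared seed*, the runs and the aggregator also see a public random variable that is independent of the data. The runs are independent given the data and the seed, and private for every value of the seed.

The outputs of the runs are unrestricted, so they can be synthetic datasets or entire generators. Throughout, $0<\rho\le1$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\eta$ depends only on $\eta$.

### 2.2 Averaging Predictions

In a generative ensemble, identical runs produce synthetic datasets $D_s^i$, and the prediction is $\hat g(x)=\frac1m\sum_i g(x;D_s^i)$.

**Theorem 2.1.** *Let $f_1,\dots,f_k$, with $k\ge36$, be orthonormal functions under the distribution of the features $x$, and let $y=f_j(x)$ for an unknown $j$. Suppose a generative ensemble of $m$ runs, each $(\rho/m)$-zCDP on $N$ records, has mean-squared error at most $1/4$ for every $j$. Then, even with a shared seed,*

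$$N^2\ge\frac m{2\rho}\log\Big(1+\frac k{4m}\Big).$$

For example, let $x$ be uniform on $\{\pm1\}^k$ and $y=x_j$. The exponential mechanism (McSherry and Talwar, 2007) finds $j$ from $O(\log k/\sqrt\rho)$ records. An averaging ensemble with $m\ge k$ needs $\Omega(\sqrt{k/\rho})$ records.

### 2.3 Pooling the Runs

This exponential loss disappears when the runs are combined before the predictor is chosen.

**Theorem 2.2.** *Suppose one $\rho$-zCDP algorithm solves a task from $n\ge2$ records with success probability $1-\beta$. Let $0<\eta<1/2$ and $\kappa=\exp(4\sqrt{\rho\log n})$. For every $m$, an $m$-split scheme with identical runs solves the task with success probability $1-\beta-\eta$:*

*(a) from $C_\eta\kappa n^2$ records with a shared seed, if $n\ge1/\sqrt\rho$;*

*(b) from $C_\eta(\kappa+\log(dn))n^2$ records with independent seeds, if the task is nondegenerate, has size $d$, and $n\ge\log(dn)/\sqrt\rho$.*

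Here $\kappa=n^{o(1)}$, and $\kappa=O(1)$ when $\rho\le1/\log n$. The conditions on $n$ can always be met by adding unused records. In the example above, with fixed $\rho$, part (b) gives $O(\log^3k)$ records for every $m$.

The construction has three steps.

1. A seed turns the learner into a deterministic rule whose answer usually survives the deletion of any $R$ records. This needs about $nR$ records.
2. The answer has an index of $O(\rho n^2)$ bits. For $R$ of order $n$, one Gaussian mechanism can transmit this index, and (1) divides that mechanism for free.
3. Without a shared seed, the runs obtain one from the sampling noise of the data. A seed of $\ell\approx\log(dn)$ bits that survives $R$ changes needs about $R^2\ell$ records.

### 2.4 Lower Bounds for Selecting and Measuring

The task $\mathrm{SM}(k,B)$ has $k$ columns. Column $j$ has an unknown value $H_j\in\{0,1\}^B$ and an unknown frequency $\theta_j\in[0,1]$. A record from $P_{\theta,H}$ shows $H_j$ in column $j$ with probability $\theta_j$, and a blank otherwise, independently over columns. It also contains an independent fair bit, which makes the task nondegenerate.

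We are promised that some $\theta_j=1$. The good outputs are the pairs $(j,H_j)$ with $\theta_j\ge1/2$. The task has size $d=k(B+1)+1$.

**Proposition 2.3.** *One $\rho$-zCDP run solves $\mathrm{SM}(k,B)$ with success probability $0.99$ from $C(\log k+\sqrt B)/\sqrt\rho$ records.*

*Proof.* Score each column by its number of nonblank entries among the $N$ records. Except with probability $ke^{-N/8}$, every column with $\theta_j<1/2$ scores at most $3N/4$. The exponential mechanism with $\epsilon=\sqrt\rho$ selects a column scoring above $3N/4$, except with probability $ke^{-\epsilon N/8}$.

Add $\mathcal N(0,2/\rho)$ noise to that column's histogram over $\{0,1\}^B$, and return the largest cell. By a union bound, this is $H_j$ with probability $0.999$ when $N\ge C\sqrt{B/\rho}$. Each step uses budget $\rho/2$. ∎

For one run, the costs of selecting and measuring add. For many runs, they multiply.

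**Theorem 2.4.** *Let $C\le\log k\le\sqrt B$. Suppose an $m$-split scheme, possibly with a shared seed, solves $\mathrm{SM}(k,B)$ from $N$ records with success probability $3/4$. If $m\ge2\log(8N)$, then*

$$N\sqrt{\log(8N)}\ge c\log k\,\sqrt{\frac{\min(m,B)}\rho}.$$

Take $\log k\approx\sqrt B$ and $m\le B$. By Proposition 2.3, a single run with budget $\rho/m$ already matches this bound up to the logarithm. The other $m-1$ runs contribute almost nothing, however they are designed and combined.

Independent seeds cost more.

**Theorem 2.5.** *Let $B\ge C$, $(B/\rho)^5\le k\le e^{\sqrt B}$ and $m\ge(B/\rho)^4$. If an $m$-split scheme with independent seeds solves $\mathrm{SM}(k,B)$ from $N$ records with success probability $3/4$, then*

$$N\ge c\,\frac{B\log k}{\rho\log^2(B/\rho)}.$$

Call the *splitting cost* of a task the least $N$ such that, for every $m$, some $m$-split scheme solves it from $N$ records with success probability $3/4$.

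**Corollary 2.6.** *Fix $\rho$ and $\gamma\in[0,1]$. Consider the tasks that one $\rho$-zCDP run solves from $n$ records with success probability $9/10$. As $n\to\infty$:*

1. *The largest splitting cost with a shared seed is $n^{2+o(1)}$.*
2. *Among nondegenerate tasks of size $d\le n^{13}\exp(n^\gamma)$, the largest splitting cost with independent seeds is $n^{2+\gamma+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 2.2, with $n$ enlarged by a constant factor if necessary. For the lower bounds, take $B=\lfloor c\rho n^2\rfloor$ and

$$k=\max\big(\lfloor e^{B^{\gamma/2}}\rfloor,\lceil(B/\rho)^5\rceil\big).$$

For small $c$ and large $n$, the task $\mathrm{SM}(k,B)$ has the required size, and $n$ records suffice by Proposition 2.3. Theorem 2.5 gives the second claim. Theorem 2.4 with $\gamma=1$ and $m=B$ gives the first, since $N$ is exponentially large if $m<2\log(8N)$. ∎

**Practical Considerations.**

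1. A fixed set of Gaussian measurements can be divided between runs at no cost. A selection step should be performed once and shared.
2. Pooling private measurements before fitting a predictor can be exponentially better than averaging predictors.
3. Independent seeds are normally used to diversify an ensemble. Under a split budget, they can raise the worst-case sample size from $n^{2+o(1)}$ to $n^{3-o(1)}$.

## 3 DISCUSSION

**Limitations.** The results concern worst-case sample complexity, and do not predict the behaviour of AIM on a particular dataset. The schemes of Theorem 2.2 are computationally inefficient, and their runs release noisy statistics intended for pooling. Our bounds match only up to $n^{o(1)}$ factors. For independent seeds, we determine the worst case over $m$ when $\log d=O(n)$, but not the cost at every intermediate $m$. The nondegeneracy assumption cannot be dropped (Remark A.8).

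**Conclusion.** Every private learner can be divided into arbitrarily many runs. The optimal worst-case sample size is essentially quadratic with a shared seed, and gains a factor $\log d$ for nondegenerate tasks with independent seeds. Both costs already arise from selecting one quantity and then measuring it.

## A MISSING PROOFS

### A.1 Preliminaries

By (2), all output laws of a zCDP algorithm have positive densities with respect to a common measure. The map $(p,p')\mapsto\int p^\alpha p'^{1-\alpha}$ is jointly convex for $\alpha>1$. So if two random datasets can be coupled to lie within distance $r$, their averaged output laws have Rényi divergence at most $\alpha\rho r^2$. We call this the *mixture bound*.

We use three standard inequalities (Boucheron et al., 2013, Chapters 3–4). In the first two, $f$ is a function of independent variables.

- Efron–Stein: $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on variable $j$.
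- Subadditivity of entropy: $\operatorname{Ent}f\le\sum_j\mathbb E\operatorname{Ent}_jf$ for $f\ge0$. Here $\operatorname{Ent}f=\mathbb E[f\log(f/\mathbb Ef)]$, and $\operatorname{Ent}_j$ acts on variable $j$ only.
- Donsker–Varadhan: $\mathbb E_\nu\log f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi f$.

**Lemma A.1.** *Suppose $\mathrm D_\alpha(p\|p')$ and $\mathrm D_\alpha(p'\|p)$ are at most $\alpha\delta^2$ for all $\alpha>1$. If $q\ge2$ and $\delta\sqrt q\le1$, then $\|p'/p-1\|_{L^q(p)}\le7\delta\sqrt q$.*

*Proof.* Let $\zeta=\log(p'/p)$. The assumptions give $\mathbb E_pe^{\lambda\zeta}\le e^{\delta^2(\lambda^2+|\lambda|)}$ for $|\lambda|>1$. With $t=\delta\sqrt q\le1$, convexity gives $|e^\zeta-1|\le e^{|\zeta|}-1\le te^{|\zeta|/t}$. Taking $\lambda=\pm q/t$ yields $\mathbb E_p|e^\zeta-1|^q\le2t^qe^{q+1}\le(7t)^q$. ∎

### A.2 Proof of Theorem 2.1

Fix the training features and the shared seed so that the conditional error, averaged over $j$, is at most $1/4$. Let $\bar g_j$ be the mean predictor of one run when the labels come from $f_j$. Let $V_j=\mathbb E_j\|g-\bar g_j\|^2$, with norms in $L^2$ of the feature distribution. The conditional error is $\|f_j-\bar g_j\|^2+V_j/m$.

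Some index $*$ has error at most $1/4$, so $V_*\le m/4$ and $\|\bar g_*\|\le3/2$. The average of $\langle\bar g_j,f_j\rangle$ over $j$ is at least $1/2$. The average of $\langle\bar g_*,f_j\rangle$ is at most $\|\bar g_*\|/\sqrt k\le1/4$.

By (2), the $\chi^2$ divergence between any two laws of $g$ is at most $\chi=e^{2\rho N^2/m}-1$. Cauchy–Schwarz and Bessel's inequality give

$$\frac1{16}\le\frac1k\sum_j\langle\bar g_j-\bar g_*,f_j\rangle^2\le\frac\chi k\sum_j\operatorname{Var}_*\langle g,f_j\rangle\le\frac{\chi m}{4k}.$$

Thus $\chi\ge k/(4m)$, which is the claim. ∎

### A.3 Proof of Theorem 2.2

Call a family of sets of datasets *$R$-separated* if distinct sets are at distance greater than $R$.

Let $p_S$ be the output distribution of the given algorithm on $S\in\mathcal X^n$. Divide a dataset $D\in\mathcal X^{nb}$ into $n$ blocks of $b$ positions. Let $I$ contain one uniformly random position from each block, and set $p_D=\mathbb E_Ip_{D_I}$. For $D\sim P^{nb}$ we have $\mathbb E\,p_D(G_P)\ge1-\beta$.

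**Lemma A.2.** *Suppose $b\ge(R/\eta)\exp(2\sqrt{\rho\log(nb)})$. There is a random seed $\omega$ that determines outputs $o_1,\dots,o_K$ and $R$-separated sets $\Gamma_1,\dots,\Gamma_K\subseteq\mathcal X^{nb}$, with $\log K\le2\rho n^2+C_\eta$, such that for every $D$ and every set $G$ of outputs,*

$$\Pr_\omega\big[\exists t:\ D\in\Gamma_t,\ o_t\in G\big]\ge p_D(G)-3\eta.$$

*Proof.* For a set $W$ of positions, define

$$p_{D,W}=\mathbb E_I\big[p_{D_I}\mathbf 1\{I\cap W=\emptyset\}\big],\qquad p_D^-(o)=\min_{|W|\le R}p_{D,W}(o).$$

The function $p_{D,W}$ is at most $p_D$, and does not depend on the records in $W$.

Let $p_D^i$ be the output distribution conditional on $i\in I$. A union bound gives $p_D-p_D^-\le(R/b)\max_ip_D^i$. The mixture bound gives $\mathrm D_\alpha(p_D^i\|p_D)\le\alpha\rho$, so

$$\sum_o\max_ip_D^i(o)\le\Big(\sum_i\mathbb E_{p_D}(p_D^i/p_D)^\alpha\Big)^{1/\alpha}\le(nb)^{1/\alpha}e^{(\alpha-1)\rho}.$$

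Taking $\alpha=1+\sqrt{\log(nb)/\rho}$ shows that $\sum_o(p_D-p_D^-)(o)\le\eta$.

Fix any $S_0$, and put $Q=p_{S_0}$, $L=e^{2\rho n^2}/\eta$ and $K=\lceil L\log(1/\eta)\rceil$. The mixture bound also gives

$$\sum_o(p_D-LQ)_+(o)\le\frac1L\sum_o\frac{p_D(o)^2}{Q(o)}\le\eta.$$

The seed consists of independent $o_t\sim Q$ and $U_t\sim\mathrm{Unif}[0,L]$ for $t\le K$. A function $f$ *accepts* $t$ if $U_tQ(o_t)\le f(o_t)$. Let $\Gamma_t$ contain those $D$ for which $t$ is the first index accepted by $p_D$ and is also accepted by $p_D^-$.

If $D\in\Gamma_t$, then $t$ is the first index accepted by every $p_{D,W}$ with $|W|\le R$. If $D'\in\Gamma_{t'}$ differs from $D$ only on such a set $W$, then $p_{D,W}=p_{D',W}$, so $t=t'$. This proves separation.

Each index is accepted by $p_D$ with probability at most $1/L$. The probability in the lemma is therefore at least

$$\sum_{t=1}^K\Big(1-\frac1L\Big)^{t-1}\frac1L\sum_{o\in G}\min(p_D^-,LQ)(o)\ge(1-\eta)\big(p_D(G)-2\eta\big)\ge p_D(G)-3\eta.\qquad∎$$

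**Lemma A.3.** *Let $\Gamma_1,\dots,\Gamma_T$ be $R$-separated, with $\rho R^2\ge32\log(2T/\eta)$. For every $m$, an $m$-split scheme with identical runs and independent seeds returns $t$ with probability at least $1-\eta$ whenever $D\in\Gamma_t$.*

*Proof.* Let $F_t(D)=(R/2-\mathrm{dist}(D,\Gamma_t))_+$. At most one coordinate of $F(D)$ is nonzero, so $F$ has sensitivity at most $\sqrt2$. Each run releases $F(D)+\mathcal N(0,(m/\rho)I)$, which is $(\rho/m)$-zCDP.

The aggregator returns the largest coordinate of the average. It is correct unless some averaged noise coordinate has magnitude at least $R/4$. This has probability at most $2Te^{-\rho R^2/32}$. ∎

**Lemma A.4.** *Let $A=2^\ell\ge2$ and $R\ge4\log(A^2/\eta)$. For some $T\le C_\eta R^2\ell$, there are $R$-separated sets $E_1,\dots,E_A\subseteq\mathcal X^{2T}$, each of $P^{2T}$-probability at least $(1-3\eta)/A$ for every $P$ with no atom above $1/2$.*

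*Proof.* Take $T=\lceil2^{13}R^2\log(A/\eta)/\eta^2\rceil$. Order $\mathcal X$, and let $s_i\in\{-1,0,1\}$ be the result of comparing records $2i-1$ and $2i$. The $s_i$ are i.i.d. and symmetric, with $\Pr[s_i=-1]\ge1/4$.

There is a subgroup $\mathcal C\subseteq\{\pm1\}^T$ of size $A$ in which every $h\ne\mathbf 1$ has at least $T/4$ negative entries. Indeed, a random linear code fails this with probability at most $Ae^{-T/8}<1$. For $h\in\mathcal C$, define

$$E_h=\{\langle h-h',s\rangle>2R\text{ for all }h'\in\mathcal C\setminus\{h\}\}.$$

One record changes $\langle h-h',s\rangle$ by at most 4, so these sets are $R$-separated. By symmetry they have equal probabilities. Symmetry also shows that, with probability at least $1/A$, we have $\langle\mathbf 1-h,s\rangle\ge0$ for all $h\in\mathcal C$.

Form $s'$ by changing each $-1$ in $s$ to $1$ independently with probability $\epsilon=32R/T$. For $h\ne\mathbf 1$, the number of changes at negative entries of $h$ is binomial with mean at least $2R$. It is below $R$ with probability at most $e^{-R/4}$. Each such change increases $\langle\mathbf 1-h,s\rangle$ by 4, and the other changes do not affect it. Hence

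$$\Pr[s'\in E_{\mathbf 1}]\ge1/A-Ae^{-R/4}\ge(1-\eta)/A.$$

The law of $s'$ has density $\prod_i(1+\epsilon s_i)\le\exp(\epsilon\sum_is_i)$ relative to that of $s$. We have $\mathbb E\sum_is_i'\le\epsilon T$ and $\epsilon^2T\le\eta^2/(8\log(A/\eta))\le\eta/2$. Hoeffding's inequality gives

$$\Pr\Big[\epsilon\sum_is_i'>\eta\Big]\le e^{-\eta^2/(8\epsilon^2T)}\le\eta/A.$$

Therefore $\Pr[s\in E_{\mathbf 1}]\ge e^{-\eta}(1-2\eta)/A\ge(1-3\eta)/A$. ∎

*Proof of Theorem 2.2.* It suffices to lose $8\eta$ in success probability and then rescale $\eta$. Take $R=\lceil C_1n\rceil$, with $C_1$ large in terms of $\eta$, and $b=\lceil C_2\kappa n\rceil$. Since $\kappa\le e^4n$ and $2\sqrt3<4$, the condition of Lemma A.2 holds for some $C_2$ polynomial in $C_1/\eta$.

For (a), share the seed of Lemma A.2, recover $t$ with Lemma A.3, and return $o_t$. Lemma A.3 applies because $\rho n^2\ge1$. The success probability is at least $1-\beta-4\eta$.

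For (b), let $A=2^\ell$ be the least power of two above $d(nb+1)/\eta^2$, and draw $A$ independent seeds. There are at most $2^{d(nb+1)}$ pairs of a dataset $D\in\mathcal X^{nb}$ and a good set $G$. By Hoeffding's inequality and a union bound, we can fix seeds $\omega_1,\dots,\omega_A$ so that, for every such pair, the event of Lemma A.2 holds for at least a $p_D(G)-4\eta$ fraction of them.

Here $\ell=O(\log(dn)+\log(C_1/\eta))$. Since $\sqrt\rho\,n\ge\log(dn)$, a large enough $C_1$ gives both $R\ge4\log(A^2/\eta)$ and $\rho R^2\ge32\log(2AK/\eta)$.

Apply Lemma A.4 to $2T$ further records. The $AK$ sets $E_h\times\Gamma_t(\omega_h)$ are $R$-separated and involve no randomness. Recover $(h,t)$ with Lemma A.3 and return $o_t(\omega_h)$. The two parts of the dataset are independent, so the success probability is at least $1-\beta-8\eta$. The sample size is $nb+2T\le C_\eta(\kappa+\log(dn))n^2$. ∎

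### A.4 Proof of Theorem 2.4

We choose a prior under which one weak run reveals very little, and then add up the information in the runs. Put $a=\frac12\log k$, $q=\log(8N)>2$ and $\sigma^2=\rho/m$.

Independently for each $j$, draw $H_j$ uniformly, and let $\phi_j$ be the minimum of $\pi/2$ and an independent exponential variable of rate $a$. Set $\theta_j=\sin^2\phi_j$ and $v=(\phi,H)$. Since $\Pr[\theta_j=1]=k^{-\pi/4}$, the promise fails with probability at most $\exp(-k^{1/5})$. We can therefore fix the shared seed so that the scheme returns a pair of the form $(j,H_j)$ with probability at least $1/2$ under this prior.

Let $f(v)$ be Lipschitz in $\phi$, and independent of $H_j$ when $\phi_j=0$. Then

$$\operatorname{Var}f\le\frac4{a^2}\,\mathbb E\sum_j(\partial_jf)^2,\tag{3}$$

where $\partial_j=\partial/\partial\phi_j$, and sums of derivatives run over the $j$ with $0<\phi_j<\pi/2$. To prove (3), put $h=f-f|_{\phi_j=0}$, extended as a constant beyond $\phi_j=\pi/2$. Integration by parts gives $\mathbb Eh^2=(2/a)\mathbb E[h\,\partial_jh]$, so $\mathbb Eh^2\le(4/a^2)\mathbb E(\partial_jh)^2$. Now apply Efron–Stein.

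**Lemma A.5.** *Let $\epsilon=392N^2\sigma^2q/a^2$. If $\epsilon\le c$, the output $Y$ of any one run has mutual information $I(v;Y)\le C\epsilon$.*

*Proof.* Let $p_v$ be the density of $Y$ given $v$, and $\bar p=\mathbb E_vp_v$. Define

$$Z=\log\frac{p_v(Y)}{\bar p(Y)},\qquad S=\sum_j(\partial_j\log p_v(Y))^2.$$

Let $\xi_{ij}$ be the standardised indicator that record $i$ is nonblank in column $j$. Differentiating gives $\partial_jp_v(y)=2\sum_i\mathbb E[p_D(y)\xi_{ij}\mid v]$, where $p_D$ is the density of the run on $D$. For each $i$, the $\xi_{ij}$ are orthonormal and centred. Cauchy–Schwarz and Bessel's inequality give

$$S\le4N\sum_{i=1}^N\mathbb E_{x\sim P_{\theta,H}}\big(p_v^{i,x}(Y)/p_v(Y)-1\big)^2,$$

where $p_v^{i,x}$ conditions on record $i$ being $x$. Since $m\ge2q$, the mixture bound and Lemma A.1 apply with exponent $2q$. By Minkowski's inequality, $\|S\|_q\le a^2\epsilon$ under the joint law of $(v,Y)$.

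Apply (3) to $\sqrt{p_v(y)}$ and integrate over $y$. Using $\sqrt{\bar p}\ge\mathbb E_v\sqrt{p_v}$, we obtain

$$\mathbb E(1-e^{-Z/2})^2\le2\int\operatorname{Var}_v\sqrt{p_v}\le2\epsilon.\tag{4}$$

To control large values of $Z$, let $\psi(z)=(\sqrt z-1)\mathbf 1\{z>1\}$ and $f=\sqrt{p_v}\,\psi(\log(p_v/\bar p))$. For each $y$, Markov's inequality shows that $f\ne0$ with prior probability at most $1/e$. Thus $\operatorname{Var}_vf\ge(1-1/e)\mathbb E_vf^2$. Also $(\psi/2+\psi')^2\le(1+\psi^2)/2$. Writing $W=1+\psi(Z)^2$, inequality (3) and Hölder's inequality give

$$(1-1/e)\,\mathbb E\psi(Z)^2\le\frac2{a^2}\mathbb E[SW]\le2\epsilon\,(\mathbb EW)^{1-2/q}(\mathbb EW^2)^{1/q}.$$

The mixture bound gives $\mathbb Ee^Z\le e^{2N^2}$. Since $W\le1+Z_+$, we get $\mathbb EW^2\le CN^4$, and so $(\mathbb EW^2)^{1/q}\le C$. As $\mathbb EW\ge1$, it follows that $\mathbb E\psi(Z)^2\le C\epsilon(1+\mathbb E\psi(Z)^2)$. For small $\epsilon$, this implies $\mathbb E\psi(Z)^2\le C\epsilon$.

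Finally, for all real $z$,

$$z-1+e^{-z}\le C\big[(1-e^{-z/2})^2+\psi(z)^2\big].$$

The first term on the right suffices for $z\le4$, and the second for $z\ge4$. Since $\mathbb EZ=I(v;Y)$ and $\mathbb Ee^{-Z}=1$, taking expectations and using (4) proves the lemma. ∎

If $\epsilon>c$, then $N^2q\ge ca^2m/\rho$ and the theorem holds. Assume otherwise.

Given $v$, the records $x_1,\dots,x_N$ are independent. So each run satisfies

$$I(D;Y\mid v)\le\sum_iI(x_i;Y\mid x_{-i},v)\le N\sigma^2.$$

The outputs $Y_1,\dots,Y_m$ are independent given $D$. Hence

$$I(H;Y_{1:m})\le\sum_lI(D;Y_l)=\sum_l\big[I(v;Y_l)+I(D;Y_l\mid v)\big]\le\frac{C\rho N^2q}{a^2}+\rho N.$$

An answer independent of $H$ has the form $(j,H_j)$ with probability $2^{-B}$, while ours does with probability at least $1/2$. By data processing, the left side is at least $(B/2-1)\log2\ge B/4$.

Thus either $N^2q\ge ca^2B/\rho$, or $N\ge B/(8\rho)\ge\frac18\log k\sqrt{B/\rho}$. Both imply the theorem. ∎

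### A.5 Proof of Theorem 2.5

We first show that only a few columns can be reported correctly in a large neighbourhood of any dataset. We then choose a distribution that forces the scheme to spread its answers over many columns. An entropy inequality shows that these two properties together require many records.

**Lemma A.6.** *Let $\pi=\bigotimes_i\pi_i$, $p=\bigotimes_i(1+u_i)\pi_i$ and $\nu=\bigotimes_i(1+w_i)\pi_i$ be products of $m$ probability measures, with $|w_i|\le1$. Let $\mathsf T=\bigotimes_i\mathsf T_i$, where $\mathsf T_if=(f+\mathbb E_{\pi_i}f)/2$. For bounded $f\ge0$,*

$$\mathbb E_\nu\log\mathsf Tf\ge2\log\mathbb E_p\sqrt f-\sum_i\|w_i-2u_i\|_{L^2(\pi_i)}^2.$$

*Proof.* For $m=1$, normalise $\mathbb E_\pi f=1$ and put $t=\sqrt f-1$, so that $\mathbb E_\pi(t+t^2/2)=0$. The function $\log(1+t+t^2/2)$ has second derivative at least $-1/4$, which gives $\log\mathsf Tf\ge t-t^2/8$. Also $\log\mathbb E_p\sqrt f\le\mathbb E_pt$. Therefore

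$$\begin{aligned}\mathbb E_\nu\log\mathsf Tf-2\log\mathbb E_p\sqrt f&\ge\mathbb E_\pi\big[(1+w)(t-t^2/8)-2(1+u)t+t+t^2/2\big]\\&\ge\mathbb E_\pi\big[(w-2u)t+t^2/4\big]\ge-\|w-2u\|^2.\end{aligned}$$

For the induction, let $\Phi(g)=(\mathbb E\sqrt g)^2$, with the expectation under $p$ over coordinates $2,\dots,m$. The reverse Minkowski inequality gives $\Phi(\mathsf T_1f)\ge\mathsf T_1\Phi(f)$. Apply the induction hypothesis to $\mathsf T_1f$ with the first coordinate fixed, use this inequality, and then apply the case $m=1$ to $\Phi(f)$. ∎

**Lemma A.7.** *Let $B\ge C$, $\log k\le\sqrt B$ and $m\ge CN^2\log(8N)$. Consider any $m$-split scheme on $N$ records with independent seeds and outputs in $[k]\times\{0,1\}^B$. There is an $H$ such that every dataset lies within distance $r=\lfloor c\sqrt{B/\rho}\rfloor$ of at most $C(\rho N^2+1)/B$ of the sets*

$$S_j=\Big\{D:\ \Pr[\text{output}=(j,H_j)\mid D]\ge\frac1{4k}\Big\}.$$

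*Proof.* Put $\sigma^2=\rho/m$ and $q=\log(8N)$. Let $\pi_i$ be the law of run $i$ on a fixed reference dataset, and write its law on $D$ as $p_{i,D}=(1+u_{i,D})\pi_i$. Cauchy–Schwarz, Lemma A.1 and (2) give

$$\|u_{i,D}-u_{i,D'}\|_{L^2(\pi_i)}^2\le\Big\|\frac{p_{i,D'}}{p_{i,D}}-1\Big\|_{L^4(p_{i,D})}^2\big(\mathbb E_{\pi_i}(1+u_{i,D})^3\big)^{1/2}\le C\sigma^2\mathrm{dist}(D,D')^2.$$

Obtain $w_{i,D}$ by clipping $2u_{i,D}$ to $[-1/2,1/2]$ and subtracting the $\pi_i$-mean. Then $|w_{i,D}|\le1$, and Lemma A.1 gives

$$\|w_{i,D}-2u_{i,D}\|^2\le\mathbb E_{\pi_i}|4u_{i,D}|^q\le(28\sigma N\sqrt q)^q.$$

The assumption on $m$ makes $28\sigma N\sqrt q\le e^{-3}$, so these terms sum over $i$ to at most $784N^2qe^{-3(q-2)}\le C$. Combining the two estimates,

$$\sum_i\|w_{i,D}-2u_{i,D'}\|^2\le C\big(\rho\,\mathrm{dist}(D,D')^2+1\big).\tag{5}$$

Let $\nu_D=\bigotimes_i(1+w_{i,D})\pi_i$. Taking $D'$ to be the reference dataset gives

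$$\mathrm{KL}(\nu_D\|\pi)\le\sum_i\|w_{i,D}\|^2\le C(\rho N^2+1).$$

Let $f_{j,h}(y)$ be the probability that the aggregator returns $(j,h)$ from the run outputs $y$. Then $\sum_{j,h}\mathsf Tf_{j,h}=1$. Define $\Lambda_H=\prod_j(1+2^B\mathsf Tf_{j,H_j})$. For uniform $H$,

$$\mathbb E_H\Lambda_H=\prod_j\Big(1+\sum_h\mathsf Tf_{j,h}\Big)\le e.$$

Fix $H$ with $\mathbb E_\pi\Lambda_H\le e$. By Donsker–Varadhan, for every $D$,

$$\sum_j\mathbb E_{\nu_D}\log\big(1+2^B\mathsf Tf_{j,H_j}\big)\le C(\rho N^2+1).\tag{6}$$

Suppose some $D'\in S_j$ is within distance $r$ of $D$. Apply Lemma A.6 with $\nu=\nu_D$ and $p=\bigotimes_ip_{i,D'}$. By (5) and $\sqrt{f_{j,h}}\ge f_{j,h}$, term $j$ of (6) is at least

$$B\log2-2\log(4k)-C(\rho r^2+1)\ge B/2,$$

provided the constant in $r$ is small and $B$ is large. All terms of (6) are nonnegative, so the claim follows. ∎

*Proof of Theorem 2.5.* We may assume $N\le B^{3/2}/\rho$, since otherwise the bound holds. Then Lemma A.7 applies. It gives $H$ such that each dataset is within distance $r$ of at most $J=\lceil CB^2/\rho\rceil$ sets $S_j$. For large $B$, we have $k\ge(2J)^2$ and $\lambda:=\log(4J)/r\le1$.

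*Choosing the distribution.* Let $\mu_j(\theta)$ be the probability that $\mathrm{dist}(D,S_j)\le r$ under $P_{\theta,H}^N$. These functions are continuous on $[0,1]^k$ and sum to at most $J$. By Brouwer's theorem, the map with coordinates

$$\theta_j\mapsto\mathrm{clip}_{[0,1]}\big(\theta_j+2J/k-\mu_j(\theta)\big)$$

has a fixed point. At this point, $\theta_j<1$ implies $\mu_j\ge2J/k$. This cannot hold for every $j$, so some $\theta_j=1$ and the promise is satisfied. Also, every $j$ in $V=\{j:\theta_j>0\}$ has $\mu_j\le2J/k\le k^{-1/2}$.

From now on, $D\sim P_{\theta,H}^N$ for this $\theta$. The success probability is at most $\sum_{j\in V}(\Pr[S_j]+1/(4k))$, so

$$\sum_{j\in V}\Pr[S_j]\ge1/2.\tag{7}$$

*The entropy bound.* If $g\ge0$ takes values in $[\alpha,\beta]$ and $\mathbb Eg^2=\tau>0$, then

$$\operatorname{Ent}(g^2)\le\frac{\operatorname{Var}(g^2)}\tau\le\frac{(\beta^2-\tau)(\tau-\alpha^2)}\tau\le(\beta-\alpha)^2.\tag{8}$$

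Let $\delta_j=\mathrm{dist}(D,S_j)$ and $g_j=(e^{-\lambda\delta_j}-e^{-\lambda r})_+$, and note that $e^{-\lambda r}=1/(4J)$. When one record of $D$ varies, $\delta_j$ takes at most two consecutive values. The range of $g_j$ then has length at most $e\lambda e^{-\lambda\delta_j}\mathbf 1\{\delta_j\le r\}$. Subadditivity of entropy and (8) give

$$\operatorname{Ent}(g_j^2)\le2e^2N\lambda^2\Big(\mathbb Eg_j^2+\frac{\mu_j}{16J^2}\Big).$$

For $j\in V$, the support of $g_j$ has probability at most $k^{-1/2}$. Jensen's inequality therefore gives $\operatorname{Ent}(g_j^2)\ge\frac12\log k\cdot\mathbb Eg_j^2$.

By (7), $\sum_{j\in V}\mathbb Eg_j^2\ge\frac12(3/4)^2$, which exceeds $\sum_j\mu_j/(16J^2)$. Summing the two entropy bounds over $V$ yields $\frac12\log k\le4e^2N\lambda^2$. Thus

$$N\ge\frac{r^2\log k}{8e^2\log^2(4J)}\ge c\,\frac{B\log k}{\rho\log^2(B/\rho)}.\qquad∎$$

**Remark A.8.** Theorem 2.2(b) fails without nondegeneracy. Let $C\le\log k\le\sqrt B$, and let records be pairs $(H,F)$ with $F\subseteq[k]$. For $|F|=\lfloor k/20\rfloor$ and $0<\epsilon<1$, let $P$ put mass $1-\epsilon$ on $(H,\emptyset)$ and mass $\epsilon$ on $(H,F)$. The good outputs are the pairs $(j,H_j)$ with $j\notin F$. This task has size $d=k(B+1)$.

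One run solves it with success probability $9/10$ from $O(\sqrt{B/\rho})$ records, by measuring $H_j$ for a random $j$. Now take a scheme with independent seeds, large $m$ and success probability $3/4$, choose $H$ by Lemma A.7, and let $\epsilon\to0$. The dataset $(H,\emptyset)^N$ must lie in more than $\lfloor k/20\rfloor$ sets $S_j$. Otherwise some $F$ contains all their indices, and the limiting success probability is at most $1/4$. Lemma A.7 then gives $N\ge c\sqrt{d/\rho}$.
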